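\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Counting Proof of the $3/2$ Bound\\
for the Max-Min Bin Packing Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The bin packing problem asks for a partition of given items into as
  few bins of unit capacity as possible.  Zhu's algorithm $MM$ fills one
  bin at a time, taking the largest remaining items while they fit and
  then the smallest ones.  Fujiwara, Atsumi, and Yamamoto proved that
  $MM$ uses at most $\frac{3}{2} \cdot OPT + 1$ bins.  We give a proof of
  a few lines that needs neither a case analysis nor a weight function
  and that removes the additive constant.  The proof adapts a textbook
  argument for First Fit Decreasing: it counts the items left over after
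  the first $OPT$ bins.  One further count shows that, when a bin may
  hold at most $k \geq 2$ items, the corresponding version of $MM$ uses
  at most $(\frac{5}{2} - \frac{3}{k}) \cdot OPT_{k} + \frac{1}{k}$ bins.
  This recovers the same authors' upper bounds for that version, with a
  smaller coefficient for $k \geq 7$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
An instance of the bin packing problem is a sequence $I$ of items with
sizes in $(0,1]$.  The items have to be distributed among bins of
capacity one, and $OPT(I)$ denotes the least number of bins for which
this is possible.  We call this the \emph{classic} problem.  In the
\emph{$k$-cardinality constrained} problem no bin may hold more than $k$
items, and the optimum is denoted by $OPT_{k}(I)$.  We write $ALG(I)$ for
the number of bins used by an algorithm $ALG$.  Its \emph{asymptotic
approximation ratio} $R_{ALG}$ is the limit superior, as the optimum
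grows, of the worst-case ratio of $ALG(I)$ to the optimum.

Zhu~\cite{Zhu16} introduced an algorithm $MM$ that keeps a single bin
open and fills it from both ends of the sorted item sequence (see
Algorithm~\ref{algo:mm}).  Fujiwara, Atsumi, and Yamamoto~\cite{FAY25}
studied its worst-case behavior.  Their main theorem
\cite[Theorem~1]{FAY25} is that every $I$ satisfies
\begin{equation}
  MM(I) \leq \frac{3}{2} \cdot OPT(I) + 1.
  \label{eq:fay}
\end{equation}
They also analyzed the $k$-cardinality constrained version $MM_{k}$.  The
purpose of this paper is to simplify the proof of~(\ref{eq:fay}).  The
analysis of $MM_{k}$ then becomes short as well.

\subsection{Our Contribution}
\label{subsec:contribution}
Table~\ref{tab:bounds} compares our bounds with those of~\cite{FAY25}.
Our proofs do not invoke any earlier result.

(I)~For the classic problem we prove $MM(I) \leq \frac{3}{2} \cdot
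OPT(I)$ for every $I$ (Theorem~\ref{thm:mm}), which
implies~(\ref{eq:fay}).  The whole argument is that fewer than $OPT(I)$
items remain once $MM$ has closed $OPT(I)$ bins, and that any two of them
fit together.

The only earlier proof of~(\ref{eq:fay}) that we know is the one
in~\cite{FAY25}.  It divides the items into three size classes and
distinguishes two cases by the contents of the last bin.  One case is
settled by bin levels.  The other is settled by a weight function, which
is bounded from below on the bins of $MM$ and from above on all feasible
bins.  Our proof dispenses with the classes, the cases, and the weights.
It uses only two facts about the optimum: it is at least the total size,
and it is at least the number of items larger than $\frac{1}{2}$.

(II)~For the $k$-cardinality constrained problem with $k \geq 2$ we
deduce $MM_{k}(I) \leq (\frac{5}{2} - \frac{3}{k}) \cdot OPT_{k}(I) +
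\frac{1}{k}$ (Theorem~\ref{thm:mmk}).  To state the earlier bounds, let
\[
  \pi_{1} = 2, \qquad \pi_{i+1} = \pi_{i}(\pi_{i} - 1) + 1, \qquad
  \lambda_{k} = \sum_{i=1}^{k}
  \max \Bigl\{ \frac{1}{\pi_{i} - 1}, \frac{1}{k} \Bigr\}.
\]
Theorems~7 and~8 of~\cite{FAY25} say that $MM_{2}$ is optimal and that
$MM_{k}(I) \leq (\lambda_{k} - \frac{1}{k}) \cdot OPT_{k}(I) + k$ for $k
\geq 3$.  The latter is proved there through three lemmas, a comparison of
the runs of $MM_{k}$ and $MM_{2}$, and a repacking procedure.  Both
theorems follow from Theorem~\ref{thm:mmk} (Corollary~\ref{cor:mmk}).  Our
coefficient equals theirs for $k \leq 6$ and is smaller for $k \geq 7$.
As $k \to \infty$, it tends to $2.5$ rather than to about $2.69$.

\begin{table}
  \caption{Upper bounds on the number of bins used by $MM$ (first row)
    and by $MM_{k}$ (other rows).}
  \label{tab:bounds}
  \centering
  \renewcommand{\arraystretch}{1.25}
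  \begin{tabular}{c|c|c}
    problem & \cite{FAY25} & this paper \\
    \hline\hline
    classic & $\frac{3}{2} \cdot OPT + 1$ &
    $\frac{3}{2} \cdot OPT$ from Thm.~\ref{thm:mm} \\
    \hline
    $k = 2$ & $OPT_{2}$ & $OPT_{2}$ from Cor.~\ref{cor:mmk} \\
    $k \geq 3$ & $(\lambda_{k} - \frac{1}{k}) \cdot OPT_{k} + k$ &
    $(\frac{5}{2} - \frac{3}{k}) \cdot OPT_{k} + \frac{1}{k}$
    from Thm.~\ref{thm:mmk}
  \end{tabular}
\end{table}

\subsection{Previous Results}
\label{subsec:previous}
(I)~The counting idea comes from the analysis of $FFD$ (First Fit
Decreasing).  A textbook argument (see, e.g., \cite{BVG00}) shows that
$FFD$ puts at most $OPT(I) - 1$ items beyond its first $OPT(I)$ bins, by
matching such items with earlier bins.  It also shows, by a longer
argument, that each of them has size at most $\frac{1}{3}$.
Simchi-Levi~\cite{SL94} proved $FFD(I) \leq \frac{3}{2} \cdot OPT(I)$.
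The proof of this bound in Korte and Vygen~\cite{KV12} has two cases,
according to whether bin $\lceil \frac{2}{3} FFD(I) \rceil$ holds an item
larger than $\frac{1}{2}$, and again matches later items with earlier
bins.

We take the cut after $OPT(I)$ bins from the former argument and the
threshold $\frac{1}{2}$ from the latter, and we replace the matching by
one inequality.  What we add is the observation that this reasoning is
available for $MM$.  Although $MM$ never returns to a closed bin, it tests
the smallest remaining item before closing it, and so, as with $FFD$, no
item fits into a bin earlier than its own.  The first case of the proof
in~\cite{FAY25} uses this property for items of size at most
$\frac{1}{3}$.

(II)~The cardinality constrained problem goes back to Krause, Shen, and
Schwetman~\cite{KSS75}.  Treating the bins with exactly $k$ items apart
from the others, as we do in Section~\ref{sec:k}, is standard in the
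analysis of First Fit~\cite{KSS75,DE14}.  The idea of looking at the last
bin in which a large item stays alone is taken from
\cite[Lemma~1]{FAY25}.  It is applied there to $MM_{2}$, whereas we apply
it directly to $MM_{k}$.

\section{The Classic Bin Packing Problem}
\label{sec:classic}
Let $I = (a_{1}, a_{2}, \ldots, a_{n}) \in (0,1]^{n}$ with $n \geq 1$.  A
\emph{packing} of $I$ is an ordered partition $(B_{1}, B_{2}, \ldots,
B_{M})$ of the items into non-empty bins such that the \emph{level} of
each bin, that is, the total size of its items, is at most $1$.  An item
\emph{fits} into a bin if its size plus the level of the bin is at most
$1$.  The words \emph{earlier} and \emph{later} refer to the order of the
bins.

\subsection{The Algorithm}
\label{subsec:mm}
\begin{algorithm}
  sort $I$ by non-increasing size and open an empty bin\;
  \While{some item is unpacked}{
    \uIf{the largest unpacked item fits into the open bin}{pack it\;}
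    \uElseIf{the smallest unpacked item fits into the open bin}{pack it\;}
    \Else{close the bin and open an empty one\;}
  }
  \caption{$MM$~\cite{Zhu16}.}
  \label{algo:mm}
\end{algorithm}
The packing produced by $MM$ (Algorithm~\ref{algo:mm}) has two
properties.
\begin{itemize}
\item[(A)] Each bin contains an item at least as large as every item in
  the later bins.
\item[(B)] No item fits into a bin earlier than its own.
\end{itemize}
Property~(A) holds because each bin starts with the largest unpacked item.
Property~(B) holds because a bin is closed only when even the smallest
unpacked item does not fit.

\subsection{The Upper Bound}
\label{subsec:mm_upper}
We state the bound for all packings with these two properties, since
Section~\ref{sec:k} needs it in this form.

\begin{theorem}
  Every item sequence $I$ satisfies $MM(I) \leq \frac{3}{2} \cdot
  OPT(I)$.  More generally, every packing of $I$ with properties
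  \textup{(A)} and \textup{(B)} has at most $\frac{3}{2} \cdot OPT(I)$
  bins.
  \label{thm:mm}
\end{theorem}
\begin{proof}
  Let $(B_{1}, \ldots, B_{M})$ be the packing and $m = OPT(I)$.  We may
  assume $M > m$.  Call the items in $B_{m+1}, \ldots, B_{M}$
  \emph{extra}.  Let $r$ be their number and $s$ their smallest size.
  By~(B), each of $B_{1}, \ldots, B_{m}$ has level above $1 - s$, so
  \[
    m \;\geq\; \sum_{i=1}^{n} a_{i} \;>\; m(1 - s) + rs,
    \qquad\text{and hence}\qquad r < m.
  \]
  No extra item is larger than $\frac{1}{2}$, since otherwise (A) would
  give $m + 1$ such items, which cannot be packed into $m$ bins.  Thus any
  two extra items fit together, and by~(B) each of $B_{m+1}, \ldots,
  B_{M-1}$ holds at least two items.  Therefore $2(M - m) - 1 \leq r \leq
  m - 1$, which gives $M \leq \frac{3}{2} m$.
\end{proof}

Equality can occur.  For $I = (0.4, 0.4, 0.3, 0.3, 0.3, 0.3)$ we have
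$OPT(I) = 2$, while $MM$ produces the three bins $(0.4, 0.4)$, $(0.3, 0.3,
0.3)$, and $(0.3)$.  So $\frac{3}{2}$ is the best coefficient in a bound
without an additive constant.

\section{The $k$-Cardinality Constrained Bin Packing Problem}
\label{sec:k}
Throughout this section, $k \geq 2$ is an integer.

\subsection{The Algorithm}
\label{subsec:mmk}
Algorithm $MM_{k}$~\cite{FAY25} runs like $MM$, except that it also closes
the open bin as soon as the bin holds $k$ items.  For the reasons given in
Section~\ref{subsec:mm}, its packing has property~(A) and the following
weaker form of~(B).
\begin{itemize}
\item[(B$'$)] No item fits into an earlier bin that holds fewer than $k$
  items.
\end{itemize}

\subsection{The Upper Bound}
\label{subsec:mmk_upper}
We first set aside some initial bins, each of which also costs the optimum
one bin.  Among the remaining bins, we bound those with fewer than $k$
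items by Theorem~\ref{thm:mm} and then count items.

\begin{theorem}
  For every $k \geq 2$, every item sequence $I$ satisfies
  \[
    MM_{k}(I) \leq \Bigl( \frac{5}{2} - \frac{3}{k} \Bigr) \cdot
    OPT_{k}(I) + \frac{1}{k}.
  \]
  \label{thm:mmk}
\end{theorem}
\begin{proof}
  Let $(B_{1}, \ldots, B_{M})$ be the packing by $MM_{k}$.  Let $p$ be the
  largest index below $M$ such that $B_{p}$ holds a single item, with $p =
  0$ if there is none.  Let $J$ consist of the items in $B_{p+1}, \ldots,
  B_{M}$, and put $m = OPT_{k}(J)$.

  (I)~We claim that $OPT_{k}(I) \geq p + m$.  This is trivial for $p = 0$.
  Otherwise let $h$ be the size of the item in $B_{p}$.  Every size $a$
  occurring in $J$ satisfies $h + a > 1$ by~(B$'$) and $a \leq h$ by~(A).
  Since $J$ is non-empty, $h > \frac{1}{2}$.  By~(A), each of $B_{1},
  \ldots, B_{p}$ contains an item of size at least $h$.  In any packing of
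  $I$, these $p$ items lie in $p$ different bins, and none of those bins
  contains an item of $J$.  The claim follows.

  (II)~Among $B_{p+1}, \ldots, B_{M}$, let $u$ bins hold exactly $k$ items
  and let $v$ bins hold fewer.  The latter $v$ bins, kept in their order,
  form a packing of a part of $J$ with properties (A) and~(B).  That part
  can be packed into at most $m$ bins, so Theorem~\ref{thm:mm} gives $v
  \leq \frac{3}{2} m$.  By the choice of $p$, each of these $v$ bins other
  than $B_{M}$ holds at least two items.  Hence $ku + 2v - 1 \leq |J| \leq
  km$, and
  \[
    k(u + v) \;\leq\; km + 1 + (k - 2)v
    \;\leq\; \Bigl( \frac{5}{2} k - 3 \Bigr) m + 1.
  \]
  Since $M = p + u + v$ and $\frac{5}{2} - \frac{3}{k} \geq 1$, we obtain
  $M \leq (\frac{5}{2} - \frac{3}{k})(p + m) + \frac{1}{k}$.  Now
  apply~(I).
\end{proof}

\begin{corollary}[{\cite[Theorems~7 and~8]{FAY25}}]
  Every item sequence $I$ satisfies $MM_{2}(I) = OPT_{2}(I)$ and, for each
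  $k \geq 3$, $MM_{k}(I) \leq (\lambda_{k} - \frac{1}{k}) \cdot OPT_{k}(I)
  + k$.
  \label{cor:mmk}
\end{corollary}
\begin{proof}
  For $k = 2$, Theorem~\ref{thm:mmk} reads $MM_{2}(I) \leq OPT_{2}(I) +
  \frac{1}{2}$, and both bin counts are integers.  For $k \geq 3$, the
  first two terms of $\lambda_{k}$ are $1$ and $\frac{1}{2}$, and each of
  the other $k - 2$ terms is at least $\frac{1}{k}$.  Thus $\lambda_{k} -
  \frac{1}{k} \geq \frac{5}{2} - \frac{3}{k}$.
\end{proof}

Since $\pi_{3} - 1 = 6$, the last inequality is strict exactly when $k
\geq 7$.

\section{Future Work}
\label{sec:future}
Theorem~\ref{thm:mm} and the example after it determine the worst ratio
$MM(I)/OPT(I)$ over all inputs.  The example has $OPT(I) = 2$, however,
and says nothing about large instances.  The asymptotic ratio $R_{MM}$
still lies between the lower bound $\frac{5}{4}$ of
\cite[Theorem~2]{FAY25} and $\frac{3}{2}$.  What is its exact value?  The
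same question arises for $R_{MM_{k}}$ with $k \geq 3$, where we do not
claim that $\frac{5}{2} - \frac{3}{k}$ is best possible.

\end{document}
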